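\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Chaos and spontaneous noise in Euler simulations of the quadratic adaptive integrate-and-fire model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf Networks of quadratic adaptive integrate-and-fire (Izhikevich) neurons are commonly simulated by the Euler scheme, with a fixed time step $h$ and a voltage cutoff $\theta$. We prove that this simulation differs in nature from the model, in two ways.
First, for all parameters without an equilibrium and every high enough cutoff, the simulated neuron is chaotic for every sufficiently small time step, although the exact neuron spikes regularly. Its entropy per spike does not vanish as $h\to0$. This already happens for the standard regular spiking neuron with its $30$ mV cutoff and a current in $(4,5]$. The result extends to networks of any size whose inputs stay in a suitable range.
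Second, let $h\to0$ with $h\theta\to\kappa>0$, subtract the logarithmic divergence of the adaptation variable, and give the initial adaptation values a density. The spike trains of any finite network with regular current-based synapses then converge in total variation, over finite horizons, to those of a stochastic network. At each reset this network receives an independent noise, whose explicit law depends only on $\kappa$ up to a scale factor. Under an additional nondegeneracy assumption, the same noise governs the long-time statistics of almost every simulated orbit.}

\section{Introduction}
The quadratic adaptive model \cite{izh03} is a standard component of large network simulations \cite{ie08}. It reads
\begin{equation}\label{eq:model}
\dot v=v^2-w+I(t),\qquad \dot w=a(bv-w),
\end{equation}
with $a,b>0$. When $v$ reaches a cutoff $\theta>c$, a spike is emitted and $(v,w)$ is replaced by $(c,w+d)$. In practice one usually iterates the Euler scheme
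\begin{equation}\label{eq:euler}
v_{k+1}=v_k+h(v_k^2-w_k+I_k),\qquad w_{k+1}=w_k+ha(bv_k-w_k).
\end{equation}
Starting from $(c,x)$, the spike is emitted at the first index $N=N(x)$ with $v_N\ge\theta$. The iteration then restarts from $(c,g(x))$, where $g(x)=w_N+d$. We call this procedure, in exact arithmetic, \emph{the simulation}. A \emph{network} consists of $n$ such neurons, started at $v=c$, whose inputs are functions of time and of the spikes emitted so far.

Touboul \cite{tou09} proved that $w$ diverges logarithmically in $v$ during a spike. He concluded that the model has no intrinsic behavior at infinite cutoff and that it requires very small time steps. In \cite{tou11} he computed the first-order error of \eqref{eq:euler}, which grows with $\theta$. Grid effects in integrate-and-fire networks were studied in \cite{hmmn98}, and numerical obstacles to reproducing simulations of \eqref{eq:model} are documented in \cite{pauli18}. Finite-horizon error bounds for noisy leaky networks are given in \cite{dou26}. These works leave open what kind of dynamical system the simulation is, and which model it approximates when the time step does not resolve the top of the spike.

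We answer these questions by following \eqref{eq:euler} and its linearization through the blow-up (section \ref{sec:blow}). In section \ref{sec:chaos} we prove that at high cutoffs, in the absence of an equilibrium, $g$ is expanding for all small $h$, while the exact adaptation map is a contraction. In section \ref{sec:random} we prove that when $h\to0$, $h\theta\to\kappa>0$ and $d+ab\log\theta\to D$, the simulation converges to the model with infinite cutoff and the random reset
\[
w\ \longleftarrow\ \lim_{v\to\infty}(w-ab\log v)+D+ab\,\xi .
\]
The variables $\xi$ are independent, and their law fills an interval of length $\kappa$.

Chaos of small amplitude caused by quantization is known in digital control as micro-chaos \cite{hs96}, and section \ref{sec:chaos} exhibits a mechanism of that kind. Randomness that survives the removal of a regularization at a blow-up is known as spontaneous stochasticity. It is proved in \cite{dmr20} for random regularizations of certain singular equations; here the regularization is the deterministic scheme itself. We also use the classical Fatou coordinate of $z+z^2$ \cite{milnor}, whose required properties we derive directly.

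\section{Adaptation variable at the times of the simulated spikes}\label{sec:blow}

\subsection{The top of the spike}
For large $v$, the variable $z=hv$ approximately follows the map $f(z)=z+z^2$. For $z>0$, let $z_{-k}=f^{-k}(z)$ be its positive preimages and set
\[
A(z)=z^2\prod_{k\ge1}\frac{1+2z_{-k}}{(1+z_{-k})^2},\qquad
\Lambda(z)=\log z+\sum_{k\ge1}\bigl(z_{-k}-\log(1+z_{-k})\bigr).
\]
Telescoping gives $\sum_{k\ge1}z_{-k}^2=z$. Hence
\[
z^2e^{-z}\le A(z)\le z^2,\qquad 0\le\Lambda(z)-\log z\le z/2,
\]
and the definitions give
\begin{equation}\label{eq:func}
A(f(z))=f'(z)A(z),\qquad \Lambda(f(z))=\Lambda(z)+z.
\end{equation}
Since $dz_{-k}/dz=A(z_{-k})/A(z)\le e^zz_{-k}^2/z^2$, we may differentiate term by term. Thus $A$ and $\Lambda$ are $C^1$, and for bounded $z$ we have $A'=O(z)$ and $0<\Lambda'=O(1/z)$. The function $B=A\Lambda'$ satisfies $B\circ f=B+A$ and $B(0^+)=0$. Therefore $B(z)=\sum_{k\ge1}A(z_{-k})$, which gives $ze^{-z}\le B(z)\le z$ and $B'=O(1)$.

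By \eqref{eq:func}, $\int_\kappa^{f(\kappa)}dz/A(z)$ does not depend on $\kappa$. Letting $\kappa\to0$ shows that it equals $1$. Given $\kappa>0$ and $D\in\mathbb R$, let $Z$ be a random variable with density $1/A$ on $(\kappa,f(\kappa))$, and put
\[
\zeta(z)=D+ab(\Lambda(z)-\log\kappa).
\]
The noise of the introduction is $\xi=\Lambda(Z)-\log\kappa$. The density $\varphi$ of $\zeta(Z)$ is given by
\begin{equation}\label{eq:phi}
\varphi(\zeta(z))=\frac1{abB(z)}\qquad(\kappa<z<f(\kappa)).
\end{equation}
We set $\varphi=0$ elsewhere, including at the two endpoints.

\subsection{Passage through the blow-up}
We write $(p,q)$ for a solution of the linearized equations
\[
\dot p=2vp-q,\qquad \dot q=a(bp-q),
\]
and $(p_k,q_k)$ for the linearization of \eqref{eq:euler}. Unless otherwise stated, the initial state is $(c,x)$ and the initial tangent vector is $(0,1)$. Then $g'=q_N$ on each level set of $N$. We call these level sets \emph{cells}.

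Input sequences are identified with step functions. Uniformly bounded inputs are said to converge if $\int_0^tI$ converges for every $t$. The measurable inputs with values in a compact interval form a compact metrizable space for this convergence. The \emph{data} of a solution are its initial state, its initial tangent vector, its input and the parameter $b$, which in this subsection may vanish. If the data converge, Gronwall's lemma shows that solutions and linearizations converge uniformly on compact time intervals before the blow-up. So do their Euler approximations as $h\to0$.

\begin{lemma}\label{lem:blow}
Let $T\in(0,\infty]$ be the existence time of \eqref{eq:model} without cutoff.

(a) $T$ is a continuous function of the data. If $T<\infty$, then as $t\to T$ we have $v\to+\infty$, $q=O(v)$, and the limits
\[
\Omega=\lim(w-ab\log v),\qquad \Pi=\lim p/v^2
\]
exist. These statements are locally uniform in the data, and $\Omega,\Pi$ are continuous. Where it is finite, $T(x)$ is $C^1$ and $T'=-\Pi$.

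(b) Let $\theta\to\infty$ with $h\theta$ bounded and $b\theta\to\infty$, and let the data converge to data with $T<\infty$. Then $hN\to T$ and, with $z=hv_N$,
\begin{equation}\label{eq:asym}
w_N-ab(\Lambda(z)-\log h)\to\Omega,\qquad
\frac{h^2p_N}{A(z)}\to\Pi,\qquad
\frac{hq_N}{abB(z)}\to\Pi .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $T<\infty$. Since $\frac{d}{dt}(w-av)=-a(v^2-bv+I)$ is bounded above, we have
\begin{equation}\label{eq:lower}
\dot v\ge v^2-av-(w(0)-av(0))-C(1+t).
\end{equation}
So $v$ is bounded below. It is not bounded above, since otherwise the solution would extend. Thus eventually $\dot v\ge v^2/2$, $v\to\infty$, and $w=O(\log v)$. For every large $R$ there is therefore a time $t_R$ at which $v=3R/2$ and $|w|<\sqrt v$.

\emph{Estimates above the level $R$.} Consider an Euler orbit with $R\le v_0\le2R$ and $|w_0|\le\sqrt{v_0}$. The constants below depend only on $a$ and on bounds for $b$, $|I|$ and $h\theta$. For $R$ large and $k<N$, induction gives
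\[
\tfrac12hv_k^2\le v_{k+1}-v_k\le2hv_k^2\le Cv_k,\qquad |w_{k+1}|\le\sqrt{v_{k+1}} .
\]
Indeed $|w|$ increases by at most $habv_k$, and $\sqrt v$ by at least $hv_k^{3/2}/C$. Comparison with an integral yields
\begin{equation}\label{eq:sum}
\sum_{k<N}hv_k^s\le CR^{s-1}\qquad(-2\le s\le\tfrac12).
\end{equation}
Put $z_k=hv_k$, so that $z_{k+1}=f(z_k)+O(h^2\sqrt{v_k})$, and define
\[
\Omega_k=w_k-ab(\Lambda(z_k)-\log h),\qquad \Pi_k=h^2p_k/A(z_k).
\]
From \eqref{eq:func} and $p_{k+1}=f'(z_k)p_k-hq_k$ we get
\begin{align*}
\Omega_{k+1}&=\Omega_k+O(hv_k^{1/2}),\\
\Pi_{k+1}&=\Pi_k\bigl(1+O(hv_k^{-1/2})\bigr)+O(h|q_k|v_k^{-2}),\\
q_{k+1}&=(1-ha)q_k+ab\,\Pi_kA(z_k)/h .
\end{align*}
As $A(z_k)/h\le2(v_{k+1}-v_k)$, the last line gives $|q_k|\le|q_0|+2abv_k\max_{j\le k}|\Pi_j|$. Insert this in the second line and use \eqref{eq:sum}. With $S=|\Pi_0|+|q_0|/R$, we obtain for $k\le N$
\begin{equation}\label{eq:tail}
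\begin{gathered}
kh\le C/R,\qquad |\Omega_k-\Omega_0|\le CR^{-1/2},\\
|\Pi_k-\Pi_0|\le CSR^{-3/2},\qquad |q_k|\le|q_0|+CbSv_k .
\end{gathered}
\end{equation}
The identity $B\circ f=B+A$ gives $\sum_{k<N}A(z_k)/h=B(z_N)/h+O(R)$. Also $\sum_{k<N}hv_k\le C\theta/R$. Summing the recursion for $q$, we find
\begin{equation}\label{eq:tailq}
|q_N-ab\,\Pi_0B(z_N)/h|\le C|q_0|+CbS(R+\theta/R).
\end{equation}

\emph{Proof of (a).} Letting $h\to0$ at fixed $\theta$ gives \eqref{eq:tail} for the differential equation, with $w-ab\log v$ and $p/v^2$ in place of $\Omega_k$ and $\Pi_k$. These estimates apply from time $t_R$ on, and also to all nearby data. Applied with one value of $R$, they show that $S$ stays bounded as $R\to\infty$. Applied with arbitrary $R$, they give the limits, their local uniformity and their continuity. At data with $T=\infty$, the continuity of $T$ is just continuous dependence.

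The time at which $v=\theta$ is locally Lipschitz in $x$, with derivative $-(p/\theta^2)(1+O(\theta^{-3/2}))$ almost everywhere. Letting $\theta\to\infty$ gives $T'=-\Pi$.

\emph{Proof of (b).} Apply \eqref{eq:tail} and \eqref{eq:tailq} from the index $\lfloor t_R/h\rfloor$, noting that $B(z_N)/h$ is comparable to $\theta$. Pass to the limit with $R$ fixed, and then let $R\to\infty$.
\end{proof}

\subsection{Cells}
We shall use the following observation, in which $v_{N+1}$ is computed without reset.

\smallskip
\noindent(M) \emph{If $N<\infty$, $v_{N+1}>v_N$ and $p_N$ has a constant nonzero sign on an interval, then $N$ is monotone there, with jumps of size one.}
\smallskip

Indeed, $N$ is locally constant unless $v_N=\theta$. In that case it increases by one on the side where $v_N$ decreases.

From now on, \emph{the scaling limit} means that $a,b>0$ and $c$ are fixed and
\begin{equation}\label{eq:scaling}
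h\to0,\qquad h\theta\to\kappa\in(0,\infty),\qquad d+ab\log\theta\to D .
\end{equation}

\begin{lemma}\label{lem:cells}
In the scaling limit, suppose that the inputs converge to an input for which $T<\infty$ and $T'\ne0$ on a compact interval $U$. Then $N$ is eventually monotone on $U$ with unit jumps, and its cells have length $O(h)$. Uniformly on $U$, with $z=hv_N$,
\begin{equation}\label{eq:cells}
hN=T+o(1),\quad g=\Omega+\zeta(z)+o(1),\quad hg'=-abT'B(z)+o(1).
\end{equation}
A cell that does not touch the ends of $U$ has length $(1+o(1))h/|T'|$. On such a cell, $z$ runs monotonically through an interval with endpoints $\kappa+o(1)$ and $f(\kappa)+o(1)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:blow}(b) applies to every convergent sequence in $U$, so it is uniform on $U$. This gives \eqref{eq:cells}, and (M) applies. At one end of an inner cell $\{N=k\}$ we have $v_k=\theta$, and at the other $v_{k-1}=\theta$. This gives the range of $z$. Finally $dz/A(z)=-(T'+o(1))\,dx/h$ by \eqref{eq:asym}, and integration gives the lengths.
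\end{proof}

\section{Chaos at every small time step}\label{sec:chaos}
We say that the simulation is \emph{$\sigma$-expanding} on a compact interval $J$, for a given range of inputs, if for every input sequence in that range $N$ is finite and monotone on $J$, $g(J)\subset J$, and $|g'|\ge\sigma$ on each cell. The \emph{raster} of a network is the list of its spike times, labeled by neuron.

\begin{theorem}\label{thm:chaos}
The simulation is $\sigma$-expanding on some interval $J$, with $\sigma>1$, in each of the following cases.
\begin{itemize}
\item[(i)] Let $a,b>0$, $c,d\in\mathbb R$ and $I>b^2/4$. There is $\gamma>0$ such that for every large enough $\theta$ there are $\eta,h_0>0$ for which one can take $\sigma=\gamma\theta/\log\theta$, for all $h<h_0$ and inputs in $[I-\eta,I+\eta]$.
\item[(ii)] Let $(a,b,c,d,\theta)=(0.02,0.2,-0.1,0.32,3.7)$ and $0.01<I\le0.05$. There are $\eta,h_0>0$ for which one can take $\sigma=1.05$, for all $h<h_0$ and inputs in $[I-\eta,I+\eta]$.
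\item[(iii)] Let $a,d>0$, $c\in\mathbb R$ and $0<I_-\le I_+$. There are $\gamma,C>0$ for which one can take $\sigma=\gamma b\theta$, for inputs in $[I_-,I_+]$, whenever $\theta\ge C$, $C/\theta\le b\le1/(C\log\theta)$ and $h\le1/\theta$.
\end{itemize}
In each case, for every network whose inputs take values in the stated range, a given raster with $K$ spikes is produced by at most a fraction $\sigma^{-K}$ of the initial conditions in $J^n$. Distinct initial conditions produce distinct infinite rasters, and all but countably many of these are not eventually periodic.

In cases (i) and (ii), $J$ does not depend on $h$, and the exact neuron with constant input $I$ converges to regular spiking from every point of $J$.
\end{theorem}

The condition $I>b^2/4$ says that \eqref{eq:model} has no equilibrium. Case (ii) is the regular spiking neuron of \cite{izh03},
\[
\dot V=0.04V^2+5V+140-U+I_0,\qquad \dot U=0.02(0.2V-U),
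\]
with cutoff $30$, reset $-65$, increment $8$ and $4<I_0\le5$. The change of variables is $v=0.04(V+62.5)$, $w=0.04(U+12.5)$, $I=0.04(I_0-3.75)$.

\subsection{Reduction to the differential equation}
We first deduce the statements on rasters from expansion. A raster determines all the inputs. The initial values for which neuron $i$ emits its $K_i$ prescribed spikes form an interval, which is mapped monotonically into $J$ with slope at least $\sigma^{K_i}$ in absolute value. This interval has length at most $|J|\sigma^{-K_i}$, and we take the product over $i$. Every neuron fires infinitely often, so an infinite raster determines the initial condition. Finally, there are only countably many eventually periodic rasters.

In cases (i) and (ii), let the input be constant and put $y=\dot v$, $u=-\dot w$ and $G(v)=v^2-bv+I>0$. Then
\begin{equation}\label{eq:y}
\dot y=(2v-a)y+aG(v).
\end{equation}
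So $y$ stays positive once it is nonnegative, and the cutoff is crossed transversally. Every solution blows up: otherwise $\frac d{dt}(w-av)=-aG$ would force $w-av\to-\infty$, and then $\dot v\ge v^2/2+1$ eventually.

Let $W(x)$ be the value of $w$ at the cutoff, and $\Phi=W+d$ the exact adaptation map. We shall find $J$ such that
\begin{equation}\label{eq:goal}
\Phi(J)\subset\operatorname{int}J,\qquad |\Phi'|<1,\qquad p<0\ \text{ and }\ q<-\sigma\ \text{ at the cutoff},
\end{equation}
for all $x\in J$. This suffices. As $h,\eta\to0$, the quantities $(g,p_N,q_N)$ converge to $(\Phi,p,q)$ uniformly in $x$ and in the input sequence, and (M) applies.

The pair $(y,-u)$ solves the linearized equations. Hence $\Delta=yq+up$ satisfies
\begin{equation}\label{eq:wronski}
\dot\Delta=(2v-a)\Delta,\qquad \frac d{dt}\frac py=-\frac\Delta{y^2},\qquad \Phi'=\frac\Delta y\ \text{ at the cutoff}.
\end{equation}
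By \eqref{eq:y}, $|\Delta|/y$ is nonincreasing while $y>0$.

While $q,u>0$, both $\rho=-p/q$ and $\tilde\rho=y/u$ solve
\[
\dot\rho=1+(2v+a)\rho+ab\rho^2 .
\]
Moreover $\dot q=-a(1+b\rho)q$ and $\dot u=-a(1+b\tilde\rho)u$, so $q$ and $u$ stay positive as long as $\rho,\tilde\rho$ stay bounded. With $\delta=\rho-\tilde\rho$ and $\alpha=q/u$ we have
\begin{equation}\label{eq:delta}
\begin{gathered}
\dot\delta=\bigl(2v+a+ab(\rho+\tilde\rho)\bigr)\delta,\qquad \dot\alpha=-ab\,\delta\alpha,\\
(p,q)=-\alpha\bigl[(\dot v,\dot w)+(u\delta,0)\bigr],\qquad \Delta=-\alpha u^2\delta .
\end{gathered}
\end{equation}
In both cases below, $\rho(0)=0$ and $\delta(0)>0$. A subscript $1$ denotes the value at the time $t_1$.

\subsection{High cutoffs: case (i)}
Fix $R>|c|$ with $2R\ge2+a+2ab$, and let $x\to\infty$. The voltage falls to $-R$ at a time $t_0=O(1/x)$. Up to that time, $\rho=o(1)$ and $\tilde\rho=-1/a+o(1)$. Let $t_1$ be the time at which $v$ returns to $-R$. On $[t_0,t_1]$, the choice of $R$ gives $0\le\rho\le1$ and $\dot\delta\le-2\delta$. Thus $\int_0^{t_1}\delta$ is bounded, and $\alpha_1$ is comparable to $1/u(0)$, hence to $1/x$.

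At time $t_1$ we have $u>0$ and $y\ge0$, so the state lies in the compact segment $\{-R\}\times[-bR,R^2+I]$. Thus $u_1$ is bounded. Since $u_1\ge u(0)e^{-a(1+b)t_1}$, we get $t_1\to\infty$ and therefore $\delta_1\to0$.

After $t_1$, by \eqref{eq:delta},
\[
(p,q)=-\alpha_1\bigl[(\dot v,\dot w)+u_1\delta_1(\hat p,\hat q)\bigr],
\]
where $(\hat p,\hat q)$ is the linearized solution equal to $(1,0)$ at $t_1$. Apply Lemma \ref{lem:blow}(a) on the compact segment. At the cutoff, as $\theta\to\infty$ and uniformly in large $x$,
\[
W=ab\log\theta+O(1),\quad \dot v\sim\theta^2,\quad \dot w\sim ab\theta,\quad \hat p=O(\theta^2),\quad \hat q=O(\theta).
\]
So for large $x$ and $\theta$ we have $p<0$ and $q<-\theta/(Cx)$. The ratio $|y\hat q+u\hat p|/y$ is uniformly bounded at the crossing of $v=0$ and is nonincreasing afterwards. Hence $|\Phi'|\le C\alpha_1\delta_1<1$.

Take $J$ centered at $d+ab\log\theta$, with a fixed radius larger than the above $O(1)$ term. For large $\theta$, \eqref{eq:goal} holds with $\sigma=\gamma\theta/\log\theta$.

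\subsection{The regular spiking neuron: case (ii)}
Take $J=[0.32,0.385]$. Until $v$ reaches $0$, the orbit stays in the region $v\ge-0.62$, $v^2\le w\le0.385$. Indeed $y>0$ on its left side and $\dot w<0$ on its top. On $w=v^2$, that is $y=I$, we have $\dot y=|v|(a|v|+ab-2I)<0$.

So $0\le w<I$ when $v=0$. Afterwards $w>0$ and $dw/dv\le abv/(v^2+I)$. Therefore
\[
0<W<I+0.002\log(1+3.7^2/I)<0.065 .
\]
This gives $\Phi(J)\subset\operatorname{int}J$, and $\dot w>0.0135$ at the cutoff.

\emph{The descent and the recovery.} In the region above, $w\ge0.444e^{-0.02t}-0.124$. For $t\le1.25$ we thus have $w>0.3$, and $y<-0.16$ as long as $v\ge-0.3$. Let $t_1$ be the time at which $v$ returns to $-0.3$. At that time $w\le0.14$, so $t_1>25.95$ and $u_1\le0.004$. On $[0,t_1]$,
\[
v\le-0.1-0.16\min(t,1.25).
\]
It follows that $\rho\le2$ there: $\dot\rho\le1$ up to time $1.25$, and $\dot\rho<0$ when $\rho=2$ and $v\le-0.3$. Hence $\dot\delta\le(2v+0.036)\delta$. Since $\delta(0)=50(x-0.01-I)/(x+0.02)<45.1$, we obtain
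\[
ab\int_0^{t_1}\delta\le0.004\cdot45.1\Bigl(1.25+\frac{e^{-0.455}}{0.564}\Bigr)<0.43
\]
and
\[
\delta_1\le45.1\,e^{-0.455-0.564\cdot24.7}<3\cdot10^{-5}.
\]
As $0.0068\le u(0)\le0.0081$, we get $80<\alpha_1<148$.

\emph{The ascent.} For all $v$,
\[
aG(v)+0.0035(2v-a)>0.02v^2+0.003v+0.00013>0 .
\]
By \eqref{eq:y}, $y-0.0035\ge-0.37\exp\int_0^t(2v-a)$, and the exponent is below $-15$ from $t_1$ until $v=0.01$. So $y>0.003$ during that time. Afterwards $dy/dv\ge2v-a$ gives $y\ge0.003+(v-0.01)^2$. Consequently
\[
\int_{-0.3}^{\theta}\frac{dv}{y^2}\le\frac{0.31}{0.003^2}+\frac{\pi}{4\cdot0.003^{3/2}}<4\cdot10^4 .
\]
After $t_1$ we have $\Delta<0$ and $|\Delta|/y\le\alpha_1u_1^2\delta_1/0.003\le1.6\cdot10^{-7}\alpha_1$. In particular $|\Phi'|<10^{-4}$. At time $t_1$, \eqref{eq:delta} gives $p/y\le-\alpha_1$. By \eqref{eq:wronski}, $p/y$ then increases by at most $0.0064\,\alpha_1$. At the cutoff, therefore, $p<0$ and
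\[
q=\frac\Delta y+\dot w\,\frac py<-0.0135\cdot0.99\cdot80<-1.05 .
\]
This proves \eqref{eq:goal}.

\subsection{Wide ranges of inputs: case (iii)}\label{sec:smallb}
Take $J=[d/2,\,2d+c^2+I_+]$. First let $b=0$, with $x\in J$ and any measurable input in $[I_-,I_+]$. Then $w=xe^{-at}$, so $T<\infty$ because $I_->0$. The voltage cannot exceed $c$ while $w>c^2+I_+$, so $0<\Omega\le c^2+I_+$. Thus $\Omega+d\in\operatorname{int}J$.

Since $q=e^{-at}>0$, the function $-p\exp(-2\int v)$ increases from $0$. Also $v^{-2}\exp(2\int v)$ has a positive limit at $T$, because $\dot v/v=v+O(1/v)$. Hence $T'=-\Pi>0$. By compactness, $T'\ge\tau>0$ uniformly in $x$ and in the input.

Put $\gamma=a\tau e^{-3}/2$. If (iii) failed for arbitrarily large $C$, there would be a sequence of counterexamples with $\theta\to\infty$, $b\theta\to\infty$, $b\log\theta\to0$ and $h\theta\le1$. Passing to a subsequence, we may assume that the inputs converge. Lemma \ref{lem:blow}(b), with $z\le3$, then gives uniformly on $J$
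\[
g=\Omega+d+o(1),\qquad p_N<0,\qquad |q_N|\ge(1+o(1))\,ab\tau e^{-3}\theta .
\]
Together with (M) this is a contradiction. Taking $C>1/\gamma$ completes the proof of Theorem \ref{thm:chaos}. \qed

\section{The random limit}\label{sec:random}

\subsection{Convergence of the spike trains}
Let $I_i(t;\mathbf s)$ be the input of neuron $i$ at time $t$, given the finite list $\mathbf s$ of spikes emitted so far. The simulation evaluates it at $t=kh$.

\begin{Assump}\label{as:syn}
For each sequence of neuron labels, $I_i$ is a Borel function of $t$ and of the spike times, bounded on bounded sets. For each list $\mathbf s$ with distinct times there is a locally finite set of breakpoints. Between consecutive breakpoints, $I_i$ is jointly continuous at $(t,\mathbf s)$, and $t\mapsto I_i(t;\mathbf s)$ extends analytically across both ends of the interval.
\end{Assump}

This covers exponential, alpha and rectangular synaptic currents, with arbitrary connectivity, weights and delays. It does not cover instantaneous voltage jumps.

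The \emph{random network} follows \eqref{eq:model} without cutoff. A neuron spikes when its voltage blows up, and restarts from
\[
\bigl(c,\ \Omega+\zeta(Z)\bigr),
\]
with an independent copy of $Z$ for each spike.

\begin{theorem}\label{thm:random}
Let $a,b,\kappa>0$ and $c,D\in\mathbb R$. Consider a finite network satisfying Assumption \ref{as:syn}, whose initial adaptation values have a joint density. Fix $m\ge1$ and $L>0$, and record the times and labels of the first $m$ spikes before time $L$, or of all of them if there are fewer.

In the scaling limit \eqref{eq:scaling}, the total variation distance between the law of the record of the simulation and that of the random network, with its times rounded up to the grid, tends to zero.
\end{theorem}

\begin{proof}
Both laws depend linearly on the initial density and contractively in $L^1$. We may therefore assume that the initial values are independent, with continuous densities $\varrho_i$.

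\emph{Step 1: for a piecewise analytic input, $\{T<\infty,\ T'=0\}$ is countable.} Let $T(x_0)=t_0<\infty$. Keep the input up to $t_0$ and continue it analytically a little beyond $t_0$. Call this input $\tilde I$, and its blow-up time $\tilde T$. For $v\ge R$ use the equations
\[
\frac{dt}{dv}=\frac1{v^2-w+\tilde I(t)},\qquad \frac{dw}{dv}=\frac{a(bv-w)}{v^2-w+\tilde I(t)} .
\]
For large $R$, their initial values at $v=R$ are analytic in $x$. For complex $x$ near $x_0$, the solution exists on $[R,\infty)$, with $|w|\le\sqrt v$ and $|dt/dv|\le2/v^2$. So $\tilde T$ is a uniform limit of holomorphic functions, and is analytic near $x_0$.

The two inputs agree before $t_0$, so $\{T=t_0\}=\{\tilde T=t_0\}$. Hence every accumulation point of a finite level set of $T$ is interior to it. Such a level set is closed, so it is discrete or all of $\mathbb R$. The latter is impossible, since $T\to0$ as $x\to-\infty$ by \eqref{eq:lower}. Thus $T(x)$ is a breakpoint for only countably many $x$. Near any other point where it is finite, $T=\tilde T$ is analytic and nonconstant. This proves the claim.

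\emph{Step 2: the density of the record.} Let $\mathbf s$ be a record of $r$ spikes at distinct times. Let $L'$ be the last of these times if $r=m$, and $L'=L$ otherwise. The record determines all inputs on $[0,L']$; extend them by zero.

Suppose that neuron $i$ fires at $s_1<\dots<s_k$, and put $s_0=0$. Let $T_j,\Omega_j$ be the functions $T,\Omega$ for its input started at $s_j$. Let $X_j$ be the countable set where $T_j=s_{j+1}-s_j$ and $T_j'\ne0$. By Lemma \ref{lem:blow}(a), $X_j$ and the values of $T_j',\Omega_j$ on it depend only on the input before $s_{j+1}$. Define
\begin{equation}\label{eq:lik}
\begin{gathered}
\pi_0=\varrho_i,\qquad
\pi_{j+1}(x')=\sum_{x\in X_j}\frac{\pi_j(x)}{|T_j'(x)|}\,\varphi\bigl(x'-\Omega_j(x)\bigr),\\
\mathcal D_i=\int_{\{T_k>L'-s_k\}}\pi_k .
\end{gathered}
\end{equation}
The record of the random network has density $\mathcal D=\prod_i\mathcal D_i$ with respect to the $r$ spike times. This follows by induction on the spikes. Given the record so far, the latest reset values of the neurons are independent. Their densities are proportional to the current $\pi_j$, restricted to the values that have not yet produced a spike. By Step 1 and the change of variables formula, the candidate times for the next spike are independent and absolutely continuous where finite. So there are no ties. The density of the neuron that fires first is updated by \eqref{eq:lik}, and the other densities are only restricted further.

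\emph{Step 3: a lower bound for the simulation.} Let $\mathbf s^h$ be $\mathbf s$ with its times rounded up to the grid. By Assumption \ref{as:syn}, the inputs determined by $\mathbf s^h$ converge to those determined by $\mathbf s$. Let $P_i$ be the probability that neuron $i$, simulated alone with this prescribed input, fires exactly at its prescribed steps up to the rounded time $L'$. If all neurons do so, induction on the time steps shows that the network has record $\mathbf s^h$. This record thus has probability at least $\prod_iP_i$. We claim that
\begin{equation}\label{eq:liminf}
\liminf h^{-k}P_i\ge\mathcal D_i .
\end{equation}
For $k=0$ this is the convergence of the Euler scheme before the blow-up. For $k\ge1$, expand \eqref{eq:lik} as a sum over paths $(x_0,\dots,x_{k-1})$ with $x_j\in X_j$, and fix a path of positive weight. Fix also a compact set $E$ on which $T_k>L'-s_k$ and $\varphi(\,\cdot-\Omega_{k-1}(x_{k-1}))>0$.

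Apply Lemma \ref{lem:cells} on a small interval around each $x_j$. There is an inner cell $\mathcal C_j$, shrinking to $x_j$, on which $N$ has exactly the value prescribed by $\mathbf s^h$. The corresponding map $g_j$ is monotone on $\mathcal C_j$. Its image eventually contains any given compact set on which $\varphi(\,\cdot-\Omega_j(x_j))>0$. On the preimage of such a set, \eqref{eq:phi} and \eqref{eq:cells} give
\[
\frac1{|g_j'|}=(1+o(1))\,\frac{h\,\varphi(g_j-\Omega_j(x_j))}{|T_j'(x_j)|}.
\]
In particular, eventually $g_j(\mathcal C_j)\supset\mathcal C_{j+1}$ for $j<k-1$, and $g_{k-1}(\mathcal C_{k-1})\supset E$. Pull $E$ back along these branches. We obtain initial values that produce the prescribed spikes and no others. Their probability, divided by $h^k$, tends to the term of $\mathcal D_i$ associated with this path, with the last integral restricted to $E$.

Distinct paths give disjoint sets of initial values for small $h$. Sum over finitely many paths, and then exhaust the paths and the sets $E$. This proves \eqref{eq:liminf}.

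\emph{Step 4.} Let $\mathcal D^h(\mathbf s)$ be $h^{-r}$ times the probability that the simulation has record $\mathbf s^h$, if the rounded times are distinct and less than $L$. Put $\mathcal D^h(\mathbf s)=0$ otherwise. Step 3 gives $\liminf\mathcal D^h\ge\mathcal D$ almost everywhere. The total variation distance is at most $\int(\mathcal D-\mathcal D^h)^+$, summed over the finitely many label sequences. It tends to zero by dominated convergence.
\end{proof}

\subsection{Long-time statistics}
In Theorem \ref{thm:random} the horizon is fixed before $h\to0$. The following assumption allows us to take the limits in the other order.

\begin{Assump}\label{as:long}
There are a compact interval $J$ and a range $[I_-,I_+]$ such that, for all $x\in J$ and all measurable inputs in this range, $T(x)<\infty$, $T'(x)\ne0$ and $\Omega(x)+\operatorname{supp}\varphi\subset\operatorname{int}J$.
\end{Assump}

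For any $a,\kappa,D>0$, any $c$ and any $0<I_-\le I_+$, this holds for all small $b>0$. Indeed section \ref{sec:smallb}, with $D$ in place of $d$, verifies it at $b=0$, and it persists by Lemma \ref{lem:blow}(a) and compactness.

For a simulated neuron, let $x_j$ be the adaptation after its $j$-th reset, and let $Z_j$ be the value of $hv_N$ at its next spike.

\begin{theorem}\label{thm:long}
Suppose that Assumption \ref{as:long} holds. Let $\varepsilon>0$, and let $\chi(x,z_0,\dots,z_r)$ be bounded and continuous, with $\mathbb E\chi(x,z_0,\dots,z_{r-1},Z)=0$ identically. For $(h,\theta,d)$ close enough to the scaling limit, the following holds for all networks with inputs in $[I_-,I_+]$, whatever their size. For almost every initial condition in $J^n$ and for every neuron,
\[
\limsup_{K\to\infty}\Bigl|\frac1K\sum_{j=r}^{K-1}\chi(x_j,Z_{j-r},\dots,Z_j)\Bigr|\le\varepsilon .
\]
\end{theorem}

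\begin{proof}
We may assume $|\chi|\le1$ and $\varepsilon\le1$. By compactness of the set of inputs, Lemma \ref{lem:cells} holds on $J$ uniformly in the input sequence, with $T$ and $\Omega$ evaluated at that same input. In particular $g(J)$ stays in a fixed compact subset of $\operatorname{int}J$.

Fix the initial values of all neurons but one. The input that this neuron receives until its next spike is then determined by its own past spikes. Let $\nu$ be a possible list of its first $j+1$ spike times, and let $E_\nu$ be the interval of values $x_0$ producing it. The map $H_\nu:x_0\mapsto x_j$ sends $E_\nu$ injectively into a cell $\mathcal C_\nu$. Write $\chi_l$ for the $l$-th term of the sum in the theorem, and put
\[
\Sigma_j=\sum_{l=r}^{j-1}\chi_l,\qquad \lambda=\varepsilon/2,\qquad
M_\nu=\sup_{E_\nu}\frac{e^{\lambda\Sigma_j}}{|H_\nu'|}.
\]
Then $\int_Je^{\lambda\Sigma_j}dx_0\le\sum_\nu M_\nu|\mathcal C_\nu|$.

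Let $j>r$. On $E_\nu$, each of $x_0,\dots,x_j$ is confined to a cell. By \eqref{eq:cells}, all the arguments of $\chi_j$ except $Z_j$ are therefore constant up to $o(1)$, and $x_{j+1}=\Omega+\zeta(Z_j)+o(1)$. The extensions $\nu'$ of $\nu$ by one spike have disjoint cells of length $O(h)$, lying within $o(1)$ of $\Omega+\operatorname{supp}\varphi$. Using \eqref{eq:cells} again, we bound a Riemann sum:
\[
\sum_{\nu'}|\mathcal C_{\nu'}|\sup_{E_{\nu'}}\frac{e^{\lambda\chi_j}}{|g'(x_j)|}
\le\frac h{|T'|}\Bigl(\int_\kappa^{f(\kappa)}e^{\lambda\chi}\frac{\zeta'(z)\,dz}{abB(z)}+o(1)\Bigr).
\]
The integral equals $\mathbb Ee^{\lambda\chi}\le1+\lambda^2$. The cell $\mathcal C_\nu$ does not touch the ends of $J$, so $h/|T'|=(1+o(1))|\mathcal C_\nu|$. Hence
\[
\sum_{\nu'}M_{\nu'}|\mathcal C_{\nu'}|\le(1+\lambda^2+o(1))\,M_\nu|\mathcal C_\nu|,
\]
uniformly in $j$, in $\nu$ and in the network. By Markov's inequality, the set $\{\Sigma_j>\varepsilon j\}$ has measure $O(e^{-j(\varepsilon^2/4-o(1))})$. Close to the limit this is summable. Apply the Borel--Cantelli lemma to $\pm\chi$, and then Fubini's theorem.
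\end{proof}

\section{Consequences}
\paragraph{The meaning of the cutoff.} In the scaling limit, the cutoff enters only through $D=d+ab\log\theta$ and $\kappa=h\theta$. If instead $\theta\to\infty$ and $h\theta\to0$, Lemma \ref{lem:blow}(b) gives $g\to\Omega+D$. So the quadratic model does have an intrinsic deterministic reset once the divergence found in \cite{tou09} is subtracted. For $\kappa>0$ the simulation computes a different model, whose reset is spread over an interval of length $ab\kappa$, however concentrated the initial density is. With the usual cutoff and $h=0.5$ ms one has $h\theta=1.85$, which is not small. Our limit theorems give no error bound at such finite values.

\paragraph{Firing rates.} Consider one neuron with a constant input, under Assumption \ref{as:long}. For continuous $\psi$, apply Theorem \ref{thm:long} to
\[
\chi(x,z)=\psi(\Omega(x)+\zeta(z))-\mathbb E\psi(\Omega(x)+\zeta(Z)).
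\]
It follows that the long-run empirical distributions of almost every orbit approach the set of stationary laws on $J$ of the Markov chain $x\mapsto\Omega(x)+\zeta(Z)$. If there is only one such law $\mu$, the upper and lower long-run firing rates tend to $1/\int T\,d\mu$.

\paragraph{Reproducibility.} At a fixed cutoff, the fluctuations described by Theorem \ref{thm:chaos} shrink with $h$, in agreement with convergence over finite times. The instability does not shrink. For uniform initial conditions in $J^n$, a raster with $K$ spikes carries at least $K\log_2\sigma$ bits. Changing one initial value by $\epsilon$ changes the raster within $1+\log(|J|/\epsilon)/\log\sigma$ spikes of that neuron. This contrasts with discrete-time leaky networks, whose asymptotic dynamics is generically periodic \cite{cessac08}.

\paragraph{The quartic and exponential models.} Let $t_\theta(x)$ be the time needed to reach the cutoff. The slope of $g$ tends, as $h\to0$, to
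\[
q=\Phi'-a(b\theta-W)\,t_\theta' .
\]
The second term appears because the reset occurs on the grid and not at the crossing. This formula also holds with a smooth $F(v)$ in place of $v^2$. Suppose that $F(v)+I>bv$ for all $v$ and that $x<F(c)+I$. Then $y>0$ along the orbit, and the argument following \eqref{eq:wronski} gives $0<\partial_xw\le1$ at fixed $v$. So $0<\Phi'\le1$, and $t_\theta'=\int_c^\theta(\partial_xw)\,y^{-2}dv$ is positive and increasing in $\theta$. For the quartic and exponential models $W$ converges as $\theta\to\infty$ \cite{tou09}, and therefore $q\to-\infty$. Convergence of the adaptation variable does not prevent this expansion.

\section*{Conclusion}
For the quadratic adaptive model, the Euler scheme with a cutoff is a source of entropy in its own right. In the cases of Theorem \ref{thm:chaos}, refining the time step does not remove the resulting chaos. When the cutoff is of order $1/h$ and the adaptation increment is renormalized, the simulated network converges to a stochastic network with an explicit reset noise. We have not treated other integration schemes, rounding errors, or the long-time behavior when $T'$ vanishes on the invariant interval.

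\end{document}
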